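# Sharp Stability Margins of Multi-Step Koopman Predictive Control for Fast-Sampled Linear Plants with Uncertain Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step EDMD learns the condensed prediction matrices of Koopman-MPC directly. This paper determines how much robust stability the resulting controller can be guaranteed. The plant is linear with one input, its actuator has a nonlinear fading-memory error of incremental $\ell_2$ gain $\varepsilon$, and a fixed preview time is divided into $H$ steps. The terminal weight equals the stage weight. We assume that the nominal feedback stabilizes, and that removing or reversing it gives instability. The margin is the largest $\varepsilon$ for which the learned controller is always locally stabilizing. It is defined for unlimited data, a dictionary of the plant state, and initial states independent of the i.i.d. training inputs.

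Single-step EDMD has margin $\Theta(1)$. Multi-step EDMD has margin $\Theta(H^{-1/2})$ if the experiments start with the actuator at rest. If the actuator is already excited, we find the order of the margin for every bounded, centered input law. It is $\Theta(H^{-1/4})$ for binary inputs, and it stays bounded away from zero exactly when the law has a square-integrable Stein kernel. Finally, with $M$ binary experiments and $\log M$ small compared with $H$, an error of gain $O((\log(MH)/H)^{1/4})$ can, with high probability, produce a predictor that fits the data exactly and destabilizes the plant. This holds for every dictionary that contains the full state and gives full-rank regressors.

## 1 Introduction

Koopman-based model predictive control (MPC) solves a quadratic program whose predictions have the condensed form
$$(x_1,\dots,x_H)\approx \mathbf E\,\Psi(x_0)+\mathbf F\,(u_0,\dots,u_{H-1}). \tag{1}$$
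Single-step extended dynamic mode decomposition (EDMD) builds $\mathbf E$ and $\mathbf F$ from powers of a fitted one-step model [2]. Tan, Zhou, Braatz, Drgoňa and Wu [1] fit them directly by causal least squares and bound the estimation error. They point out that accurate prediction need not give good control, and they leave robust closed-loop stability of their scheme open.

A robust stability theorem must say how large a model error is tolerated. This paper finds the best possible size, up to constant factors, for a standard uncertainty class. The size can vanish as $H$ grows, even with unlimited data, so no improvement of the estimation bound can restore it.

### 1.1 Related work

De Jong et al. [3] prove input-to-state stability with respect to the prediction error for a multi-step scheme with terminal ingredients and an interpolated initial state. Practical stability under sufficiently small model errors is proved in [4,5]. These results are sufficient conditions and do not give the largest tolerable error. Somalwar et al. [6,7] compare the two kinds of predictor on partially observed linear systems. They show that the multi-step predictor has the smaller bias, and they give a numerical example in which the single-step controller is the unstable one. In the worst case studied here, the order is reversed.

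With unlimited data, $\mathbf F$ is a best linear approximation in the sense of system identification. Enqvist and Ljung [8] showed that such approximations can be very sensitive to small nonlinearities under non-Gaussian inputs. For fixed block-structured nonlinearities, the effect of binary excitation is known to diminish as the memory grows [9,10]. We show that over a ball of incremental gain it grows, and we find the rate. The question itself follows Doyle's on the margins of LQG control [11].

Several probabilistic ideas are borrowed. Euclidean-Lipschitz functions on $\{\pm1\}^H$ can fluctuate by $H^{1/4}$; this is the classical obstruction to concentration without convexity [12]. The zero-bias law is due to Goldstein and Reinert [13], and Stein kernels are treated in [14]. Our use of order statistics is related to Gozlan's use of empirical measures [15].

### 1.2 Contributions

Table 1 lists the margins. Each entry consists of a stability guarantee and a destabilizing example of the same order.

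**Table 1. Stability margins under Assumptions 1 and 2, with the input law fixed.**

| Predictor | Start of experiments | Input law $\nu$ | Order of the margin |
|---|---|---|---|
| Single-step | cold or warm | any | $1$ |
| Multi-step | cold | any | $H^{-1/2}$ |
| Multi-step | warm | any | $1/\lambda_H(\nu)$, see (9) |
| Multi-step | warm | binary, or any law whose support has a gap | $H^{-1/4}$ |
| Multi-step | warm | density $\propto\lvert u\rvert^\beta$, $\beta>1$ | $H^{-(\beta-1)/(4\beta+4)}$ |
| Multi-step | warm | uniform | $1$ |

The rate $H^{-1/2}$ comes from the feature that distinguishes the predictor of [1]: the columns of $\mathbf F$ are not tied to one another. The rate $H^{-1/4}$ comes from binary excitation, which [1] uses in its Duffing study. Theorem 3 shows that the second obstruction persists, up to a logarithm, with finite data and full state measurement.

### 1.3 Notations

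Vector norms are Euclidean and matrix norms are spectral, unless marked otherwise. Coordinates of $\mathbb R^H$ are numbered from $0$, with basis $e_0,\dots,e_{H-1}$. For $v\in\mathbb R^H$, put
$$|v|_H:=\Big(\frac1H\sum_{t<H}(v_0+\dots+v_t)^2\Big)^{1/2}.$$
Unless stated otherwise, the positive constants $c,C,H_0$ depend only on the nominal design $(A,b,Q,r,T)$, and $H\ge H_0$. We use McShane's theorem [16]: a real Lipschitz function on a subset of $\mathbb R^m$ extends to $\mathbb R^m$ with the same constant.

## 2 Problem Formulation and Preliminaries

### 2.1 Plant and actuator error

Fix $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and a preview time $T$. Put $h=T/H$, $A_h=e^{hA}$ and $b_h=\int_0^he^{sA}b\,ds$. The plant is
$$x_{t+1}=A_hx_t+b_h(u_t+d_t),\qquad d_t=\Delta(u_t,u_{t-1},\dots),\qquad u_t\in[-1,1]. \tag{2}$$
The *actuator error* $\Delta$ satisfies $\Delta(0)=0$ and is continuous in the product topology. Thus it is causal and time invariant, and it has fading memory [17]. Its gain $\|\Delta\|$ is the least $\varepsilon$ such that
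$$\sum_{t\in\mathbb Z}|d_t-d_t'|^2\le\varepsilon^2\sum_{t\in\mathbb Z}|u_t-u_t'|^2 \tag{3}$$
for all finitely supported $u,u'$. By truncation and Fatou's lemma, (3) then holds for all $u,u'$. By causality, both sums may be stopped at any time.

Most of our examples have the form $d_t=f(u_{t-m+1},\dots,u_t)$ with $f(0)=0$. Each input lies in $m$ windows, so
$$\|\Delta\|\le\sqrt m\,\operatorname{Lip}(f). \tag{4}$$

### 2.2 Experiments and predictors

An experiment draws $x_0\sim\mu_x$ and i.i.d. inputs $U=(u_0,\dots,u_{H-1})$ from a law $\nu$ on $[-1,1]$ with mean zero and variance $\sigma^2>0$. *Binary* means uniform on $\{\pm1\}$, the usual model of a pseudo-random binary sequence. In a *cold start*, $u_t=0$ for $t<0$. In a *warm start*, the inputs are i.i.d. with law $\nu$ for all $t\in\mathbb Z$.

**Assumption 1.** The state $x_0$ is bounded and independent of all inputs. The dictionary $\Psi(x)$ is continuous, is centered under $\mu_x$, has a nonsingular Gram matrix, and contains the coordinates of $x$.

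Multi-step EDMD minimizes the expected squared error in (1) over all $\mathbf E$ and all causal $\mathbf F$. Single-step EDMD regresses $\Psi(x_1)$ on $(\Psi(x_0),u_0)$ and iterates the result. For $\Psi(x)=x$ we also allow a *pooled* variant, which uses all $H$ transitions of each experiment. These are the infinite-data limits of the estimators in [1].

### 2.3 Condensed MPC

Given $Q\succeq0$ and $r>0$, the controller minimizes $\sum_{t=1}^H\hat x_t^\top Q\hat x_t+r\|U\|^2$ over $U\in[-1,1]^H$ and applies the first entry. Suppose the stacked predictions $Q^{1/2}\hat x_t$ equal $Ex+FU$. On a ball around the origin the constraints are inactive, and the control is $u=-K(E,F)x$, where
$$K(E,F)=(Fe_0)^\top(rI+FF^\top)^{-1}E. \tag{5}$$

The nominal matrices $E_0$ and $G$ have blocks $(E_0)_t=Q^{1/2}A_h^{t+1}$ and $G_{ts}=Q^{1/2}A_h^{t-s}b_h$ for $0\le s\le t<H$. The blocks of $G$ are $O(1/H)$, so
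$$\|E_0\|\le C\sqrt H,\qquad\|Ge_s\|\le C/\sqrt H,\qquad\|G\|\le C. \tag{6}$$
Let $K_H=K(E_0,G)$. The discrete Riccati recursion is a consistent one-step scheme for $\dot P=A^\top P+PA+Q-r^{-1}Pbb^\top P$, $P(0)=0$. Hence $K_H\to K_c:=r^{-1}b^\top P(T)$.

## 3 The Stability Margin of a Learned Controller

The closed loop starts with $u_t=0$ for $t<0$. It is *stable* if $\sum_t\|x_t\|^2$ is bounded by a multiple of $\|x_0\|^2$ for all small $x_0$. It is *unstable* if trajectories starting arbitrarily near the origin leave a fixed neighborhood of it.

The *margin* of a learning method is the supremum of those $\varepsilon$ with the following property: whenever $\|\Delta\|\le\varepsilon$, the controller learned from plant (2) gives a stable loop with that same plant. We write $\varepsilon_H^{\rm ss}$ for the single-step margin, and $\varepsilon_H^{\rm cold}$, $\varepsilon_H^{\rm warm}$ for the two multi-step margins.

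Under Assumption 1, the regressors $\Psi(x_0),u_0,\dots,u_{H-1}$ are mutually uncorrelated, and $d_t$ is uncorrelated with $\Psi(x_0)$. For every such dictionary, multi-step EDMD therefore returns the weighted predictor $E_0x+FU$ with
$$F=GW,\qquad W=I+D,\qquad D_{ts}=\sigma^{-2}\,\mathbb E[d_tu_s]. \tag{7}$$
The matrix $D$ is lower triangular. After a warm start it is also Toeplitz.

## 4 Theoretical Analysis

### 4.1 Analysis framework and assumptions

**Assumption 2.** The matrix $A-bK_c$ is Hurwitz. For some $\gamma\in\{0,-1\}$, fixed from now on, $A-\gamma bK_c$ has an eigenvalue with positive real part.

The second condition says that removing or reversing the feedback gives instability. Assumption 2 is in force throughout, and Assumption 1 everywhere except in Section 4.4.

**Lemma 1 (Sensitivity of the first move).** Let $F=GW$, $K=K(E_0,F)$, $s\in\{-1,0,1\}$ and $\beta=|We_0-se_0|_H$.

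(a) $\|K-sK_H\|\le C(\beta+\|FF^\top-GG^\top\|)$.

(b) If $W$ is lower-triangular Toeplitz and $\beta\le1$, then $\|K-sK_H\|\le C\beta$.

(c) Let $p$ be a probability distribution on $\{0,1,\dots\}$ with mean at most $\theta H$. If $We_0=e_0-(1-\gamma)(p_t)_{t<H}$, then $|We_0-\gamma e_0|_H\le2\sqrt\theta$.

**Lemma 2 (Closed loop).** There are constants $\delta,\alpha>0$ and a vector $\bar x\ne0$ with the following property. Suppose that, up to some time,
$$x_{t+1}=(A_h-b_hK)x_t+b_hw_t,\qquad\sum_{t<k}w_t^2\le\delta^2\sum_{t<k}\|x_t\|^2\ \text{ for every }k.$$
Then, up to that time:

(i) if $\|K-K_H\|\le\delta$, then $\|x_k\|^2+h\sum_{t<k}\|x_t\|^2\le C\|x_0\|^2$;

(ii) if $\|K-\gamma K_H\|\le\delta$ and $x_0\in\mathbb R\bar x$, then $\|x_k\|^2\ge c(1+2\alpha h)^k\|x_0\|^2$.

The proofs are in Appendices A and B. Apply Lemma 2 with $w=d$, on the ball where the constraints are inactive, and use (3). This gives a constant $\delta_0>0$ such that, whenever $\|\Delta\|\le\delta_0$,
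$$\|K-K_H\|\le\delta\ \Rightarrow\ \text{stable},\qquad\|K-\gamma K_H\|\le\delta\ \Rightarrow\ \text{unstable}. \tag{8}$$

### 4.2 Single-step EDMD

**Proposition 1 (Single-step margin).** For every $\nu$ and either start, $c\le\varepsilon_H^{\rm ss}\le2$. For the pooled variant, $c$ also depends on $\mu_x$. Both multi-step margins are at most $2$ as well.

The proof is in Appendix C.

### 4.3 Multi-step EDMD

**Theorem 1 (Cold start).** For every $\nu$, with $H_0$ allowed to depend on $\sigma$,
$$cH^{-1/2}\le\varepsilon_H^{\rm cold}\le C\sigma^{-2}H^{-1/2}.$$

**Proof.** *Stability.* Let $\varepsilon=\|\Delta\|$, and write $d=(d_0,\dots,d_{H-1})$. Replace $u_s$ by an independent copy $u_s'$, and call the new output $d'$. Then $2\sigma^2De_s=\mathbb E[(d-d')(u_s-u_s')]$. By (3), this vector has norm at most $2\sigma^2\varepsilon$.

So each column of $D$ has norm at most $\varepsilon$. Consequently $\|D\|$ and $|De_0|_H$ are at most $\varepsilon\sqrt H$. If $\varepsilon\sqrt H\le c$, Lemma 1(a) with $s=1$ and (8) give stability.

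*Instability.* Let $m=\lfloor\theta H\rfloor$, where $\theta$ is a small constant. Define
$$f(v_1,\dots,v_m)=\sum_{j=1}^mv_j^3\prod_{i<j}(1-v_i^2).$$
On binary data preceded by zeros, $f$ returns the first nonzero entry. In general, leading zeros can be deleted, and
$$f(v_1,v_2,\dots)=v_1^2\cdot v_1+(1-v_1^2)f(v_2,\dots).$$
This is a convex combination, so $|f|\le1$ on the cube. The recursion also gives $|\partial_jf|\le5|v_j|\prod_{i<j}(1-v_i^2)$. The sum $\sum_jv_j^2\prod_{i<j}(1-v_i^2)$ telescopes and is at most $1$. Hence $\operatorname{Lip}(f)\le5$.

Write $\mu_k=\mathbb Eu_0^k$. For $0\le t<m$, the recursion yields
$$a_t:=\sigma^{-2}\,\mathbb E[f(u_0,\dots,u_t)u_0]=\sigma^{-2}\Big(\mu_4-\mu_3^2\sum_{j<t}(1-\sigma^2)^j\Big).$$
By Cauchy–Schwarz, $\mu_3^2=(\mathbb E[u_0(u_0^2-\sigma^2)])^2\le\sigma^2(\mu_4-\sigma^4)$. The geometric sum is at most $\sigma^{-2}$, so $a_t\ge\sigma^2$. Take
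$$d_t=-\omega f(u_{t-m+1},\dots,u_t),\qquad\omega=\frac{1-\gamma}{\sum_{t<m}a_t}\le\frac2{m\sigma^2}.$$
By (4), $\|\Delta\|\le10/(\sigma^2\sqrt m)$.

After a cold start, $De_0=-(1-\gamma)p$, where $p_t\propto a_t$ is a probability distribution on $\{0,\dots,m-1\}$. Bessel's inequality gives $\sigma^2\sum_sD_{ts}^2\le\mathbb Ed_t^2\le\omega^2$, so $\|D\|\le\omega\sqrt H/\sigma\to0$. By Lemma 1(a) and (c),
$$\|K-\gamma K_H\|\le C\sqrt\theta+o(1).$$
Choose $\theta$ small and then $H$ large. The loop is unstable by (8). ∎

**Remark 1.** In this example $\|F-G\|=O(H^{-1/2})$. Least squares attributes a small start-up transient to $u_0$, and this cancels or reverses the first column of $F$. That column has negligible weight in the prediction loss, but it multiplies the whole applied gain (5).

After a warm start, the margin depends on the input law. Let $S_H=u_0+\dots+u_{H-1}$, and define
$$\lambda_H(\nu):=\sup_{\operatorname{Lip}(f)\le1}\frac{\mathbb E[f(U)S_H]}{\sigma^2\sqrt H}. \tag{9}$$
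The choice $f=S_H/\sqrt H$ shows that $\lambda_H\ge1$.

**Theorem 2 (Warm start).** For every $\nu$, with $c,C,H_0$ independent of $\nu$,
$$c/\lambda_H(\nu)\le\varepsilon_H^{\rm warm}\le C/\lambda_H(\nu).$$

**Proof.** *Stability.* Since $D$ is lower-triangular Toeplitz, the $t$-th partial sum of $De_0$ is
$$y_t=\sum_{s\le t}D_{ts}=\sigma^{-2}\,\mathbb E[d_tS_H].$$
Fix a unit vector $v\in\mathbb R^H$ and condition on the inputs before time $0$. By (3), $v^\top d$ is a $\|\Delta\|$-Lipschitz function of $U$. Hence $v^\top y\le\|\Delta\|\lambda_H\sqrt H$. Taking the supremum over $v$ gives $|De_0|_H\le\|\Delta\|\lambda_H$. If $\|\Delta\|\le c/\lambda_H$, Lemma 1(b) and (8) give stability.

*Instability.* Let $m=\lfloor\theta H\rfloor$. Split $S_H$ into $\lceil H/m\rceil$ blocks of length at most $m$, and condition on the inputs outside each block. The quantity $\sqrt k\,\lambda_k$ is nondecreasing in $k$, because $f$ may ignore coordinates. Therefore
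$$\sqrt H\lambda_H\le\lceil H/m\rceil\sqrt m\,\lambda_m,\qquad\text{so}\qquad\lambda_m\ge\tfrac12\sqrt{m/H}\,\lambda_H.$$

Choose a $1$-Lipschitz $f$ of $m$ variables whose ratio in (9) is some $\ell\ge\lambda_m/2$. Average $f$ over permutations and subtract $f(0)$; neither step changes $\ell$. Then $\mathbb E[fu_j]=\sigma^2\ell/\sqrt m$ for each of its arguments $u_j$. Take
$$d_t=-\frac{1-\gamma}{\ell\sqrt m}\,f(u_{t-m+1},\dots,u_t).$$
Now $De_0=-(1-\gamma)p$, with $p$ uniform on $\{0,\dots,m-1\}$. For a small constant $\theta$, Lemma 1(b) and (c) give $\|K-\gamma K_H\|\le\delta$.

By (4), $\|\Delta\|\le2/\ell\le C_1/\lambda_H$ for a constant $C_1$. If $C_1/\lambda_H\le\delta_0$, the loop is unstable by (8). Otherwise, Proposition 1 gives $\varepsilon_H^{\rm warm}\le2\le2C_1/(\delta_0\lambda_H)$. ∎

It remains to evaluate $\lambda_H$. The *zero-bias law* $\nu^*$ has density $y\mapsto\sigma^{-2}\mathbb E[u\mathbf 1\{u>y\}]$, where $u\sim\nu$. Put
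$$\kappa(\nu):=\|d\nu^*/d\nu\|_{L^2(\nu)},$$
with $\kappa=\infty$ if $\nu^*$ is not absolutely continuous with respect to $\nu$. The function $\sigma^2d\nu^*/d\nu$ is the Stein kernel of $\nu$.

**Proposition 2 (The amplification factor).**

(a) $\lambda_H\le\kappa(\nu)$ for all $H$, and $\lambda_H\to\kappa(\nu)$.

(b) $\lambda_H\le6H^{1/4}/\sigma$. If the support of $\nu$ is an interval, then $\lambda_H=o(H^{1/4})$. Otherwise $\lambda_H\ge c_\nu H^{1/4}$ for some $c_\nu>0$.

(c) For binary inputs, $\lambda_H=\mathbb E|S_H|^{3/2}/\sqrt H$.

(d) If $\nu$ has density proportional to $|y|^\beta$ on $[-1,1]$ with $\beta>1$, then $\lambda_H=\Theta(H^{(\beta-1)/(4\beta+4)})$.

The proof is in Appendix D. With Theorem 2, it shows that the warm-start margin is bounded below uniformly in $H$ if and only if $\kappa(\nu)<\infty$. It also shows that every decay exponent in $[0,1/4]$ occurs, and no larger one.

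### 4.4 Finite data and full state measurement

So far the dictionary has not seen the state of the actuator. Under binary excitation, measuring that state does not remove the obstruction. If $\Delta$ has memory $m$, the full state is $\xi_t=(x_t,u_{t-1},\dots,u_{t-m+1})$. The cost still weights only $x$.

**Theorem 3 (Exact fit with an unstable loop).** Let $M\ge1$ and $0<\eta<1$, and suppose $L:=\log(2MH/\eta)\le cH$. There is an actuator error with memory $m\le H$ and
$$\|\Delta\|\le C(L/H)^{1/4}$$
that has the following property. Take $M$ experiments, in each of which $u_{-m+1},\dots,u_{H-1}$ are i.i.d. binary. The initial states and the dependence between experiments are arbitrary.

With probability at least $1-\eta$, the following holds for every dictionary $\Psi(\xi)$ that contains the coordinates of $\xi$ and gives a regressor matrix $[\Psi(\xi_0)^\top\ U^\top]$, with one row per experiment, of full column rank. Empirical multi-step EDMD has zero training error, and its closed loop is unstable.

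**Proof.** Let $m=\lfloor\theta H\rfloor$ and $B=\sqrt{2mL}$. On $\{-1,0,1\}^m$, let $f(v)$ be $\sum_iv_i$ clipped to $[-B,B]$. On this lattice $\|v-v'\|_1\le\|v-v'\|^2$, so
$$|f(v)-f(v')|\le\min\{\|v-v'\|^2,2B\}\le\sqrt{2B}\,\|v-v'\|.$$
Extend $f$ to the cube, and take $d_t=-(1-\gamma)f(u_{t-m+1},\dots,u_t)/m$. By (4), $\|\Delta\|\le2\sqrt{2B/m}\le C(L/H)^{1/4}$.

By Hoeffding's inequality, a given window is clipped with probability at most $2e^{-L}$. So with probability at least $1-\eta$, none of the $MH$ windows is clipped. The data then coincide with those of the linear plant in which
$$d_t=-\frac{1-\gamma}m\sum_{k=0}^{m-1}u_{t-k}.$$
The $H$-step map of that plant is causal and linear in $(\xi_0,U)$. It has zero residual, and by the rank condition it is the unique least-squares solution.

The weighted prediction at time $t$ is thus
$$E_0x_t+GWU+\sum_{k=1}^{m-1}u_{t-k}\,Gz^{(k)},\qquad z^{(k)}_j=-\frac{1-\gamma}m\mathbf 1\{j+k<m\}.$$
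Here $W$ is the Toeplitz matrix from the instability proof of Theorem 2. Near the origin, the control is
$$u_t=-Kx_t-\sum_{k=1}^{m-1}c_ku_{t-k},\qquad c_k=(Fe_0)^\top(rI+FF^\top)^{-1}Gz^{(k)},$$
where $F=GW$ and $\|K-\gamma K_H\|\le C\sqrt\theta$.

Since $\|We_0\|_1\le3$ and $\|z^{(k)}\|_1\le2$, (6) gives $|c_k|\le C/H$. Hence $\sum_k|c_k|\le C\theta$, which is at most $1/2$ for small $\theta$. It follows that $\|u\|\le2\|K\|\|x\|$ on every initial time interval, in both the $\ell_2$ and the supremum norm. In particular, the constraints stay inactive while $x$ stays in a small fixed ball.

The sequence $w_t=d_t-\sum_kc_ku_{t-k}$ has $\ell_2$ norm at most $2(\|\Delta\|+C\theta)\|K\|\|x\|$ on every initial interval. Choose $\theta$ small, and then choose the constant in $L\le cH$ small. Lemma 2(ii) applies and gives instability. ∎

**Remark 2.** The theorem covers windows cut from one long record. Its rank condition is compatible with $L\le cH$. For $\Psi(\xi)=\xi$ and independent warm-start experiments with $x_0$ as in Assumption 1, the matrix Chernoff bound [18] gives full rank with high probability once $M$ exceeds a $\mu_x$-dependent multiple of $H\log H$.

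### 4.5 Comparison of single-step and multi-step EDMD

The iterated single-step model is one of the causal predictors over which multi-step EDMD optimizes. On every plant in Theorems 1 and 2, multi-step EDMD therefore predicts at least as well in the loss of [1]. Yet on the destabilizing plants of vanishing gain, the single-step controller is stable for large $H$.

Single-step EDMD is protected because it does not model the memory of the actuator. Given the full-state dictionary of Theorem 3, it would identify the same linear plant and fail in the same way.

## 5 Practical Guidelines

**Excite the actuator before recording.** By Theorem 1, no choice of amplitude law helps after a cold start. A warm start improves the order of the margin to at least $H^{-1/4}$.

**Fill the gap in the input law.** For the uniform law, $d\nu^*/d\nu=\frac32(1-y^2)$, so $\kappa=\sqrt{6/5}$. More generally, replace each binary sample independently by a uniform one with probability $q>0$. The density of $\nu^*$ is at most $1/(2\sigma^2)$, the continuous part of $\nu$ has density $q/2$, and $\sigma^2\ge1/3$. Hence
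$$\kappa^2=\mathbb E_{\nu^*}[d\nu^*/d\nu]\le3/q.$$
The warm-start margin is then at least $c\sqrt q$ for all $H\ge H_0$.

**Validate with a different input law.** In Theorem 3, a fresh binary experiment is predicted exactly with probability at least $1-\eta/M$. Held-out binary data will almost never reveal the failure.

## 6 Examples

### 6.1 A stable first-order plant

Take $\dot x=-x+u$ with $Q=1$, $r=0.01$ and $T=0.5$. The weights and preview time match the Duffing study of [1]. With $\omega=\sqrt{101}$, the Riccati equation gives
$$K_c=\frac{100\tanh(\omega T)}{\omega+\tanh(\omega T)}\approx9.05.$$
So Assumption 2 holds with $\gamma=-1$. The states remain in a bounded invariant set, as the estimation bound of [1] requires. The learned controllers above thus destabilize a plant that is stable without feedback.

### 6.2 An analytic actuator with two states

The binary rate $H^{-1/4}$ does not require a state dimension that grows with $H$. Let $a=(\theta H)^{-1/2}<1$, $\rho=1-a^2$ and
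$$g(u)=(1-u^2)^2+\tfrac i2(3u-u^3).$$
With one complex state, define
$$z_t=\rho z_{t-1}+(1-\rho)g(u_t),\qquad d_t=-\omega\operatorname{Im}\sqrt{a+z_t}. \tag{10}$$
Thus $z_t=\sum_{k\ge0}s_kg(u_{t-k})$ with $s_k=(1-\rho)\rho^k$. At rest, $z_t=1$ and $d_t=0$.

**Proposition 3.** For a suitable constant $\theta$ and a suitable $\omega>0$, the error (10) has $\|\Delta\|\le CH^{-1/4}$, and multi-step EDMD with a binary warm start gives an unstable loop.

**Proof.** On $[-1,1]$ we have $|g'|^2=(16u^2+\frac94)(1-u^2)^2\le19\operatorname{Re}g$. Differentiate along the segment between two input sequences with difference $v$. By Cauchy–Schwarz,
$$|\dot z_t|^2\le19\operatorname{Re}(z_t)\sum_ks_kv_{t-k}^2,\qquad|\dot d_t|^2\le\frac{\omega^2|\dot z_t|^2}{4|a+z_t|}\le5\omega^2\sum_ks_kv_{t-k}^2.$$
Integrating along the segment and summing over $t$ gives $\|\Delta\|\le\sqrt5\,\omega$.

For binary inputs, $d_t=-\omega\varphi(y_t)$, where $y_t=\sum_ks_ku_{t-k}$ and $\varphi(y)=\operatorname{Im}\sqrt{a+iy}$. The derivative $\varphi'(y)=\frac12\operatorname{Re}(a+iy)^{-1/2}$ lies in $(0,\frac12a^{-1/2}]$. It is at least $ca^{-1/2}$ for $|y|\le3a$. With $y'=y_t-s_ku_{t-k}$,
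$$\pi_k:=\mathbb E[\varphi(y_t)u_{t-k}]=\tfrac12\,\mathbb E\int_{-s_k}^{s_k}\varphi'(y'+y)\,dy.$$
Here $s_k\le a$ and $\operatorname{Var}y'\le a^2$, so $|y'|\le2a$ with probability at least $3/4$. Therefore $cs_k\le\sqrt a\,\pi_k\le s_k/2$.

Take $\omega=(1-\gamma)/\sum_k\pi_k\le C\sqrt a$. Then $De_0$ consists of the first $H$ entries of $-(1-\gamma)p$, where $p_k\propto\pi_k$ is a distribution with mean at most $C\theta H$. For small $\theta$, Lemma 1(b), (c) and (8) give instability. ∎

### 6.3 Discussion

The margins are worst-case quantities, and the destabilizing actuators depend on $H$. The constants are not optimized, and we do not claim that the logarithm in Theorem 3 is necessary. The limit $H\to\infty$ refines the sampling at a fixed preview time; it does not lengthen the preview for a fixed discrete-time plant. Multiple inputs and the terminal ingredients of [3] are not treated.

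## 7 Conclusion

For fast-sampled linear plants with an uncertain actuator, under Assumptions 1 and 2, multi-step Koopman-MPC has a robust stability guarantee whose order is now known. The tolerable gain is $\Theta(H^{-1/2})$ after a cold start and $\Theta(1/\lambda_H(\nu))$ after a warm start. The constant margin of single-step EDMD is recovered exactly when the actuator is already excited and the input law has a square-integrable Stein kernel. Whether terminal ingredients change these rates remains open.

## Appendix A. Proof of Lemma 1

Let $Z$ be the delay matrix, $(Zv)_t=v_{t-1}$. The matrix $G(I-Z)$ is block Toeplitz. Its diagonal block is $O(1/H)$ and its other blocks are $O(1/H^2)$, so its norm is at most $C/H$. Any $v$ equals $(I-Z)$ applied to its vector of partial sums. Therefore
$$\sqrt H\,\|Gv\|\le C|v|_H. \tag{11}$$

(a) By (5),
$$K-sK_H=(Fe_0-sGe_0)^\top(rI+FF^\top)^{-1}E_0+s(Ge_0)^\top\big[(rI+FF^\top)^{-1}-(rI+GG^\top)^{-1}\big]E_0.$$
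Both inverses have norm at most $1/r$, and their difference has norm at most $r^{-2}\|FF^\top-GG^\top\|$. Now use (6) and (11).

(b) Each column of $F-sG$ is a delayed and truncated copy of the first. The Frobenius norm and (11) give $\|F-sG\|\le C\beta$. If $s=\pm1$, this implies $\|FF^\top-GG^\top\|\le C\beta$. If $s=0$, the second term in the identity above is absent.

(c) The $t$-th partial sum of $We_0-\gamma e_0$ is $(1-\gamma)\sum_{k>t}p_k$. These tail probabilities lie in $[0,1]$, and their sum over $t$ is at most the mean of $p$. So their squares sum to at most $\theta H$. ∎

## Appendix B. Proof of Lemma 2

Let $A_c=A-bK_c$ in case (i) and $A_c=A-\gamma bK_c$ in case (ii). Since $K_H\to K_c$,
$$x_{t+1}=x_t+h(A_cx_t+\zeta_t),\qquad\|\zeta_t\|\le C(\delta+o(1))\|x_t\|+C|w_t|$$
as $H\to\infty$. Fix a symmetric $\Pi$ and let $V_t=x_t^\top\Pi x_t$. For small $\delta$ and large $H$, Young's inequality gives
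$$\big|V_{t+1}-V_t-h\,x_t^\top(A_c^\top\Pi+\Pi A_c)x_t\big|\le h(\|x_t\|^2+C_2w_t^2),$$
with $C_2$ independent of $\delta$. Require $C_2\delta^2\le1$. Then all partial sums of $\|x_t\|^2-C_2w_t^2$ are nonnegative.

(i) Choose $\Pi\succ0$ with $A_c^\top\Pi+\Pi A_c=-3I$. Summing over $t$ gives $V_k+h\sum_{t<k}\|x_t\|^2\le V_0$.

(ii) Choose $\alpha>0$ so that $A_c-\alpha I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. Solve a Lyapunov equation on each of its stable and unstable subspaces, and rescale. This gives $\Pi$ and $\bar x$ with $\bar x^\top\Pi\bar x>0$ and
$$(A_c-\alpha I)^\top\Pi+\Pi(A_c-\alpha I)\succeq2I.$$
Hence $V_{t+1}-(1+2\alpha h)V_t\ge h(\|x_t\|^2-C_2w_t^2)$. Multiply by the decreasing weights $(1+2\alpha h)^{-t-1}$ and sum. The right side is nonnegative by summation by parts, so $V_k\ge(1+2\alpha h)^kV_0$. ∎

## Appendix C. Proof of Proposition 1

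Let $\bar d^{\,2}$ be the mean of $\mathbb Ed_t^2$ over the transitions used. After a cold start, (3) gives $\bar d\le\sigma\|\Delta\|$. After a warm start, $d_t$ is stationary. By uniform continuity of $\Delta$, its difference from the cold-start response tends to zero uniformly as $t\to\infty$. Averaging over a long interval gives the same bound.

For first transitions, $d_0$ is uncorrelated with $\Psi(x_0)$. The state rows of the fitted model are therefore $x^+=A_hx+(1+\beta)b_hu$, with $\sigma|\beta|\le\bar d$. The other rows do not affect the state predictions.

For pooled transitions, the fitted model is $x^+=(A_h+b_hk)x+(1+\beta)b_hu$, where $kx+\beta u$ is the least-squares projection of $d$. We have $\mathbb E[x_tu_t]=0$ and
$$\mathbb E[x_tx_t^\top]\succeq A_h^t\,\mathbb E[x_0x_0^\top](A_h^t)^\top\succeq cI\qquad(t<H).$$
Hence $c\|k\|^2+\sigma^2\beta^2\le\bar d^{\,2}$.

In both cases, put $\epsilon=\bar d/\sigma$ and suppose $\epsilon\le1$. The one-step matrices differ from $(A_h,b_h)$ by $O(h\epsilon)$. Over $H$ steps, the blocks of $E$ therefore change by $O(\epsilon)$ and those of $F$ by $O(\epsilon/H)$. By (5) and (6), $\|K-K_H\|\le C\epsilon$. Since $\epsilon\le\|\Delta\|$, (8) proves the lower bound.

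For the upper bound, let $d_t$ be $\gamma-1$ times $u_t$ clipped to $[-a,a]$. Then $\|\Delta\|\le2$ and $\bar d\le2a$. For multi-step EDMD, $D=\beta I$ with $|\beta|\le2a/\sigma$. So for small $a$, every method has $\|K-K_H\|\le\delta$. Near the origin $u_t+d_t=\gamma u_t$, and Lemma 2(ii), with gain $\gamma K$ and $w=0$, gives instability. ∎

## Appendix D. Proof of Proposition 2

Let $u\sim\nu$ and $u^*\sim\nu^*$. By Fubini's theorem, every Lipschitz $\varphi$ satisfies
$$\mathbb E[u\varphi(u)]=\sigma^2\,\mathbb E\varphi'(u^*). \tag{12}$$
The density of $\nu^*$ is positive inside the convex hull of the support of $\nu$. Let $\Phi$ be the distribution function of $\nu$, let $q$ be its quantile function, and put $Y=\Phi(u^*)$. For upper bounds we may take $f$ smooth, by extension and mollification.

*A lower bound from ranks.* Take $u^*$ independent of $U$, and let $R$ be the number of $u_1,\dots,u_{H-1}$ that are at most $u^*$. Given $Y$, the variable $R$ is binomial with parameters $H-1$ and $Y$. Write $\pi_k=\mathbb P(R=k)$.

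Let $u_{(0)}\le\dots\le u_{(H-1)}$ be the sorted entries of $U$. Sorting is $1$-Lipschitz, so $f=\sum_kv_ku_{(k)}$ is $1$-Lipschitz for every unit vector $v$. Its derivative in $u_0$ at $u_0=u^*$ is almost surely $v_R$. By symmetry and (12), $\mathbb E[fS_H]=H\sigma^2v^\top\pi$. Hence
$$\lambda_H\ge\sqrt H\,\|\pi\|. \tag{13}$$

Let $I$ be an interval of length at most $H^{-1/2}$. By Chebyshev's inequality, $|R-(H-1)Y|\le\sqrt H$ with conditional probability at least $3/4$. So $R$ lies in a fixed set of at most $4\sqrt H$ integers with probability at least $\frac34\mathbb P(Y\in I)$. By (13) and Cauchy–Schwarz,
$$\lambda_H\ge\tfrac38H^{1/4}\,\mathbb P(Y\in I). \tag{14}$$

*An upper bound from quantiles.* Let $J=\lceil\sqrt H\rceil$, and let $q(0)$ and $q(1)$ be the endpoints of the support. Let $\bar q$ interpolate $q$ linearly between the points $j/J$, and let $q_1,\dots,q_J$ be the increments. Then
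$$\|q-\bar q\|_{L^2}^2\le J^{-1}\sum_jq_j^2,\qquad\|\bar q'\|_{L^2}^2=J\sum_jq_j^2.$$
Write $u_i=q(s_i)$ with independent uniform $s_i$, and put $\bar U=(\bar q(s_i))_i$. Cauchy–Schwarz gives
$$\mathbb E[(f(U)-f(\bar U))S_H]\le\sigma H\|q-\bar q\|_{L^2}.$$
The function $\tau(s)=\int_s^1q$ vanishes at $0$ and $1$, and $|\tau|\le\sigma$. Integration by parts in each $s_i$ gives
$$\mathbb E[f(\bar U)S_H]=\sum_i\mathbb E[\partial_if(\bar U)\,\bar q'(s_i)\tau(s_i)]\le\sigma\sqrt H\,\|\bar q'\|_{L^2}.$$
Since $H/J\le J$, the two bounds combine to
$$\lambda_H\le\frac2\sigma\Big(J\sum_jq_j^2\Big)^{1/2}. \tag{15}$$

(a) Suppose $\kappa<\infty$, and let $w=d\nu^*/d\nu$. By (12),
$$\mathbb E[fS_H]=\sigma^2\sum_i\mathbb E[w(u_i)\partial_if]\le\sigma^2\,\mathbb E\Big(\sum_iw(u_i)^2\Big)^{1/2}\le\sigma^2\sqrt H\,\kappa.$$

Conversely, suppose $\Lambda=\liminf\lambda_H$ is finite. For continuous $\varphi$ on $[0,1]$, (13) gives
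$$|\mathbb E\varphi(R/H)|\le\lambda_H\Big(\frac1H\sum_{k<H}\varphi(k/H)^2\Big)^{1/2}.$$
Since $R/H\to Y$ in probability, $|\mathbb E\varphi(Y)|\le\Lambda\|\varphi\|_{L^2[0,1]}$. So $Y$ has a density with $L^2$ norm at most $\Lambda$, and it has no atoms.

The identity $q(\Phi(y))=y$ can fail only when $\Phi(y)$ is one of the countably many values that $\Phi$ takes on an interval. Thus $u^*=q(Y)$ almost surely. For bounded measurable $\varphi$, it follows that
$$|\mathbb E\varphi(u^*)|\le\Lambda\|\varphi\circ q\|_{L^2[0,1]}=\Lambda\|\varphi\|_{L^2(\nu)}.$$
Hence $\kappa\le\Lambda$, which proves (a).

(b) We have $\sum_jq_j^2\le2\max_jq_j\le4$ and $J\le2\sqrt H$, so (15) gives the first bound. If the support is an interval, then $q$ is continuous and $\max_jq_j\to0$. Otherwise $\nu^*$ gives positive mass to a gap of the support. Then $Y$ has an atom, and (14) applies.

(c) After averaging over permutations, $f=\varphi(S_H)$ on $\{\pm1\}^H$. Flipping $s$ entries changes the sum from $s$ to $-s$ at distance $2\sqrt s$. So $\varphi(s)-\varphi(-s)\le2\sqrt s$, which gives $\mathbb E[fS_H]\le\mathbb E|S_H|^{3/2}$.

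Equality holds for $\varphi(s)=\operatorname{sign}(s)\sqrt{|s|}$. This choice is admissible, because binary vectors $v,v'$ with sums $s,s'$ satisfy $|\varphi(s)-\varphi(s')|^2\le2|s-s'|\le\|v-v'\|^2$.

(d) Here $q(s)=\operatorname{sign}(2s-1)|2s-1|^{1/(\beta+1)}$, and constants may depend on $\beta$. An increment $k$ cells away from $1/2$ is at most $CJ^{-1/(\beta+1)}(k+1)^{-\beta/(\beta+1)}$. For $\beta>1$ the squares are summable in $k$, and (15) gives the upper bound.

For the lower bound, take $I$ of length $H^{-1/2}$ centered at $1/2$. Then
$$\mathbb P(Y\in I)=\mathbb P\big(|u^*|\le H^{-1/(2\beta+2)}\big)\ge cH^{-1/(2\beta+2)},$$
and (14) gives the same exponent. ∎
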